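\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[top=2.00cm,bottom=3.00cm,left=2.00cm,right=2.00cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\XX}{\mathcal X}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\JJ}{\mathcal J}
\newcommand{\Tx}{\mathsf T_x}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Validity and breakdown of the spectral symbol of Iterative Filtering with conic filters on the sphere}
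\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The behaviour of Iterative Filtering is governed by the small eigenvalues of a moving average matrix. For a conic filter of radius $R$ sampled on the $N\times N$ latitude--longitude grid, Barbarino, Cavassi and Cicone found a symbol that describes the eigenvalues when $RN$ is constant. We determine how far this description extends. For $R\to0$ and $RN\to\infty$, the Kolmogorov distance between the distribution of the eigenvalues and that of the symbol tends to zero if and only if $R^2N\to0$. The distance also stays away from zero for every sufficiently small fixed radius. For $R=N^{-\alpha}$, $0<\alpha<1$, we identify the true limit distribution of the rescaled eigenvalues. At $\alpha=1/2$ it is an average of densities of states of Harper-type operators. On each band of longitudinal frequencies bounded away from zero, the limit changes at every exponent $\alpha=1/2,1/3,1/4,\dots$ and at no other. As a by-product, asymptotically one half of the eigenvalues are negative whenever $R\to0$ and $RN\to\infty$.
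\end{abstract}

\section{Introduction}

Geophysical and astrophysical measurements are often collected on a sphere, and their frequency content changes from place to place. Adaptive methods for non-stationary data go back to the Empirical Mode Decomposition \cite{huang}. In Iterative Filtering (IF) \cite{lin}, an oscillatory component is extracted by repeatedly subtracting a weighted moving average from the signal. After discretization the average is a matrix. Its eigenvalues near zero decide what is extracted, and its negative eigenvalues make the iteration diverge.

For periodic signals on a uniform grid the matrix is circulant, so its eigenvalues are explicit \cite{ciconezhou}. When the filter varies from point to point, the standard tool is the theory of Generalized Locally Toeplitz (GLT) sequences \cite{glt}, which describes the eigenvalues through a scalar function called the symbol. It was applied to one-dimensional adaptive filters in \cite{cgs,bc}.

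Barbarino, Cavassi and Cicone \cite{bcc} carried IF and its GLT analysis to the sphere. They consider a conic filter of radius $R$ on a grid of step $h=\pi/N$. When $m=R/h$ is constant they obtain an explicit spectral symbol $\kappa_m$, and they use the case $m=2$ as a counterexample to convergence. When $R$ is constant they show that the eigenvalues cluster at zero. Their experiments compare the eigenvalues with the symbol for $m=5$ and $m=10$. This raises the question of how wide the filter may be before $\kappa_m$ stops describing the spectrum. For $m\to\infty$, most eigenvalues and most values of $\kappa_m$ tend to zero, so the comparison has to be made inside the cluster. We use the Kolmogorov distance, which does not depend on the scale.

In this work we prove the following, for $R\to0$ and $m\to\infty$.
\begin{itemize}
\item The symbol gives the correct distribution if and only if $m=o(\sqrt N)$. The failure extends to all sufficiently small fixed radii (Theorem \ref{th:threshold}).
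\item If $R^{s-1}/h\to\infty$ and $R^s/h\to\tau<\infty$ for an integer $s\ge2$, the eigenvalues multiplied by $m^{5/2}$ have a limit distribution $\mu^{s,\tau}$, described by a weighted sum of unitary operators (Theorem \ref{th:limit}). In particular, asymptotically half of the eigenvalues are negative (Corollary \ref{cor:half}).
\item On any band of longitudinal frequencies bounded away from zero, the limit changes at each of the scales $R\asymp N^{-1/s}$, $s\ge2$ (Theorem \ref{th:cascade}).
\end{itemize}
The mechanism is aliasing. The rim of the cone acts as a wave propagator, and the grid superposes one copy of this propagator for each aliased frequency. The symbol treats the copies as commuting. Since the cells change shape with the latitude, the copies commute only up to a phase of size $R^2/h$, and their iterated commutators produce phases of size $R^3/h$, $R^4/h$, and so on. The two experiments just mentioned have $R^2/h=\pi/4$ and $R^2/h=\pi$.

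Several ingredients come from elsewhere. Quantization on a torus and Egorov's theorem are standard \cite{bdb,zworski}, and we prove the simple forms that we need. The scale $m\asymp\sqrt N$ corresponds to the classical borderline $\delta=1/2$ of the symbol classes $S_\delta$ \cite[Chapter 4]{zworski}, although the failure of a calculus does not by itself imply that the eigenvalue distribution changes. The limit below the threshold is a random series like those found for lattice point errors in \cite{heathbrown,bcdl}. The operators at the threshold generalize the one of Harper and Hofstadter \cite{harper,hofstadter}. Rescaled GLT symbols depending on the frequency alone were recently used for covariance matrices in \cite{simas}. To our knowledge, the distribution inside the cluster has not been determined before for the matrices of \cite{bcc}.

Section \ref{sec:setting} fixes the setting and analyses the symbol. Section \ref{sec:tools} reduces the matrix to a sum of unitary matrices and computes the traces of their products. Section \ref{sec:main} contains the main theorems, and Section \ref{sec:end} lists what remains open.

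\section{Iterative Filtering with conic filters on the sphere}\label{sec:setting}

\subsection{The moving average and its symbol}

We describe a point of $\mathbb S^2$ by its longitude $2y$, with $y\in\RR/\pi\ZZ$, and its distance $\phi\in[0,\pi]$ from the south pole. The normalized area is $\rho\,dy\,d\phi$, with $\rho=\sin\phi/(2\pi)$. The grid of \cite{bcc} consists of the points
\[
z=(y,\phi)=\big((i-\tfrac12)h,(j-\tfrac12)h\big),\qquad 1\le i,j\le N,\qquad h=\pi/N .
\]
The cell centred at $z$ has area $\sigma_z=c_hh^2\rho(z)$, where $c_h=\sin(h/2)/(h/2)\to1$. With $d$ the geodesic distance, the conic filter and the moving average matrix are
\[
f(t)=\frac{2(R-t)^+}{R-\sin R},\qquad Op_{z,z'}=f(d(z,z'))\,\sigma_{z'} .
\]
One sifting step is multiplication by $I-Op$. The matrix $Op$ is diagonally similar to the symmetric matrix
\[
H_{z,z'}=\sqrt{\sigma_z\sigma_{z'}}\,f(d(z,z')).
\]

Let $\XX=(0,\pi)\times\big((-\pi,\pi)^2\setminus\{0\}\big)$, with points $x=(\phi,\theta)$ and Lebesgue measure $dx$ normalized to total mass one. Put $m=R/h$. By \cite[Theorem 3]{bcc}, for constant $m$ the eigenvalue distribution of $Op$ converges to the distribution of
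\[
\kappa_m(x)=\frac{6\sin\phi}{\pi m^3}\sum_{n\in\ZZ^2}\Big(m-\sqrt{4n_1^2\sin^2\phi+n_2^2}\Big)^+e^{\ii n\cdot\theta}.
\]
Our proofs do not use that theorem. We measure the accuracy of the symbol by
\[
\mathcal D(N,R)=\sup_{\lambda\in\RR}\left|\frac{\#\{j:\lambda_j(Op)\le\lambda\}}{N^2}-\int_{\{\kappa_m\le\lambda\}}dx\right| .
\]

\begin{definition}[\textbf{Types of radii}]
A sequence of pairs $(N,R)$ is \emph{admissible} if $R\to0$ and $m\to\infty$. It has \emph{type} $(s,\tau)$, where $s\ge2$ is an integer and $0\le\tau<\infty$, if moreover $R^{s-1}/h\to\infty$ and $R^s/h\to\tau$. It has type $(\infty,0)$ if $R^s/h\to\infty$ for every $s$.
\end{definition}

Every admissible sequence has a subsequence with a type: consider the least $s$, if any, with $\liminf R^s/h<\infty$. The radius $R=N^{-\alpha}$ has type $(s,0)$ for $1/s<\alpha<1/(s-1)$, and type $(s,1/\pi)$ for $\alpha=1/s$.

For $\theta\in2h\ZZ^2$, let $\mathbf e_\theta\in\mathbb C^{N^2}$ have entries $N^{-1}e^{\ii(\theta_1(i-1)+\theta_2(j-1))}$. The vectors with $\theta\in(-\pi,\pi]^2$ form an orthonormal basis. For an interval $\JJ\subset(-\pi,\pi]$ of positive length, the \emph{band} $V_\JJ$ is the span of those with $\theta_1\in\JJ$. Both $Op$ and $H$ commute with the cyclic shift in longitude, as does the similarity between them. Hence they preserve $V_\JJ$ and have the same eigenvalues on it.

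\subsection{Aliased frequencies}

For $k\in\ZZ^2$ let $|k|=\max(|k_1|,|k_2|)$, and define on $\XX$ the real analytic functions
\[
\omega_k=\left(\frac{(\theta_1+2\pi k_1)^2}{4\sin^2\phi}+(\theta_2+2\pi k_2)^2\right)^{1/2},\qquad a_k=\beta\,\omega_k^{-5/2},\qquad\beta=3\sqrt{2/\pi}.
\]
We have $\omega_k\ge\omega_0\ge|\theta_1|/2$ and $\omega_k\ge\pi|k|/2$. Therefore, uniformly on $\XX$,
\begin{equation}\label{eq:tail}
\sum_{k\ne0}a_k=O(1),\qquad\sum_{|k|>K}a_k=O(K^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:indep}
If $g=\sum n_k\omega_k$ is a finite sum whose real coefficients are not all zero, then $\partial_{\theta_2}g\ne0$ almost everywhere.
\end{lemma}
\begin{proof}
Otherwise, by analyticity, $g$ is constant in $\theta_2$. Fix $\phi$ and $\theta_1$ in $(0,\pi)$. As a function of complex $\theta_2$, $\omega_k$ has the branch points $-2\pi k_2\pm\ii|\theta_1+2\pi k_1|/(2\sin\phi)$, which differ for different $k$. Continuation around one of them changes the sign of $\omega_k$ alone, so $n_k=0$.
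\end{proof}

\begin{lemma}\label{lem:symbol}
As $m\to\infty$, the distribution of $m^{5/2}\kappa_m$ converges weakly to the law $\mu_*$ of $2\sum_ka_k(x)\cos\alpha_k$, where $x\in\XX$ and the angles $\alpha_k$ are independent and uniformly distributed.
\end{lemma}
\begin{proof}
Poisson summation gives $\kappa_m=\sum_k\Psi(m\omega_k)$, where $\Psi$ is the radial Fourier transform of the normalized planar cone,
\[
\Psi(r)=6\int_0^1(1-t)J_0(rt)\,t\,dt=\frac6{r^2}\left(\int_0^1J_0(rt)\,dt-J_0(r)\right)=-2\beta r^{-5/2}\cos\Big(r-\frac\pi4\Big)+O(r^{-3}).
\]
Thus $m^{5/2}\kappa_m=-2\sum_ka_k\cos(m\omega_k-\pi/4)+o(1)$ at every point of $\XX$. Let $g$ be as in Lemma \ref{lem:indep}. Integration by parts gives $\int be^{\ii mg}dx\to0$ for smooth $b$ compactly supported in $\{\partial_{\theta_2}g\ne0\}$, and by density the same holds for all $b\in L^1$. By Weyl's criterion, $x$ and any finite set of the phases $m\omega_k \bmod 2\pi$ become independent and uniform. We conclude by \eqref{eq:tail}.
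\end{proof}

Let $\mathcal A$ be the integral operator on $L^2(\mathbb S^2)$ with kernel $f(d(\cdot,\cdot))$. It acts on spherical harmonics of degree $n$ as a scalar $\hat f_n$, with an expansion similar to that of $\Psi$.

\begin{lemma}\label{lem:mult}
Let $\nu=n+1/2$. Uniformly for $R\le1$ and $\nu R\ge1$,
\[
\hat f_n=-2\beta(\nu R)^{-5/2}\Big[\cos\Big(\nu R-\frac\pi4\Big)+O\big(R^2+(\nu R)^{-1/2}\big)\Big].
\]
\end{lemma}
\begin{proof}
Let $p(t)$ be the Legendre polynomial of degree $n$ evaluated at $\cos t$. The Funk--Hecke formula, the equation $(p'\sin t)'=-n(n+1)p\sin t$ and two integrations by parts give
\[
(R-\sin R)\hat f_n=\int_0^R(R-t)p(t)\sin t\,dt=\frac{1}{n(n+1)}\left(\int_0^Rp(t)\cos t\,dt-p(R)\sin R\right).
\]
By Stieltjes' formula \cite[\S8.21]{szego}, uniformly for $1/\nu\le t\le\pi/2$,
\[
p(t)=\sqrt{\frac2{\pi\nu\sin t}}\,\cos\Big(\nu t-\frac\pi4\Big)+O\big((\nu t)^{-3/2}\big).
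\]
It follows that $\int_0^Rp\cos t\,dt=O(1/\nu)$: use $|p|\le1$ on $[0,1/\nu]$, and the second mean value theorem for the oscillating term on $[1/\nu,R]$. Now insert the formula for $p(R)$ and $R-\sin R=R^3(1+O(R^2))/6$.
\end{proof}

\section{Semiclassical analysis of the moving average}\label{sec:tools}

\subsection{Words and Poisson brackets}

Put $\{a,b\}=\partial_{\theta_2}a\,\partial_\phi b-\partial_\phi a\,\partial_{\theta_2}b$ and $L_k=\{\omega_k,\cdot\}$. Direct differentiation gives
\begin{equation}\label{eq:bracket}
\{\omega_0,\omega_l\}=\frac{\cos\phi}{4\sin^3\phi}\cdot\frac{\theta_1^2(\theta_2+2\pi l_2)-(\theta_1+2\pi l_1)^2\theta_2}{\omega_0\,\omega_l},
\end{equation}
which is not identically zero for $l\ne0$. We write $e^{tL_k}b$ for the composition of $b$ with the flow of the vector field $L_k$. On a compact subset of $\XX$ this operation is defined for small $t$. It preserves brackets and fixes $\omega_k$.

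Consider the free group with generators $u_k$, $k\in\ZZ^2$. For a word $w=u_{k(1)}^{\epsilon_1}\cdots u_{k(n)}^{\epsilon_n}$ with $\epsilon_j=\pm1$, define
\[
\Phi_t^w=e^{t\epsilon_1L_{k(1)}}\cdots e^{t\epsilon_nL_{k(n)}},\qquad
\gamma_t^w=\sum_{j=1}^n\epsilon_j\,e^{t\epsilon_1L_{k(1)}}\cdots e^{t\epsilon_{j-1}L_{k(j-1)}}\omega_{k(j)} .
\]
These depend only on the group element, and they satisfy
\begin{equation}\label{eq:cocycle}
\gamma_t^{vw}=\gamma_t^v+\Phi_t^v\gamma_t^w,\qquad\frac d{dt}\Phi_t^wb=\{\gamma_t^w,\Phi_t^wb\}.
\end{equation}
The function $\gamma_t^w$ is analytic in $t$, and we write its Taylor series as $\sum_{r\ge1}r\,t^{r-1}g_r^w$. Each $g_r^w$ is a linear combination of iterated brackets of $r$ of the functions $\omega_k$. For instance,
\begin{equation}\label{eq:g12}
g_1^w=\sum_j\epsilon_j\omega_{k(j)},\qquad g_2^w=\frac12\sum_{i<j}\epsilon_i\epsilon_j\{\omega_{k(i)},\omega_{k(j)}\}.
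\end{equation}

\begin{definition}[\textbf{Order of a word}]
The order $\ord w$ is the least $r$ with $g_r^w\not\equiv0$, or $\infty$ if there is none. A word is \emph{balanced} if the exponents of each generator add up to zero.
\end{definition}

By Lemma \ref{lem:indep}, $\ord w\ge2$ exactly when $w$ is balanced. If $\ord w\ge r$, then \eqref{eq:cocycle} gives, locally in $C^\infty$,
\begin{equation}\label{eq:displace}
\Phi_t^wb=b+t^r\{g_r^w,b\}+O(t^{r+1}).
\end{equation}

\begin{lemma}\label{lem:words}
If $\ord w=r<\infty$, then $\partial_{\theta_2}g_r^w\ne0$ almost everywhere. Moreover, there are words of every finite order.
\end{lemma}
\begin{proof}
For $r=1$ the first claim is Lemma \ref{lem:indep}. For $r\ge2$, fix $\phi,\theta_1\in(0,\pi)$ and continue $g_r^w$ analytically to all real $\theta_2$. As $\theta_2\to+\infty$, the derivatives of $\omega_k$ of positive order in $(\phi,\theta_2)$ are bounded, and those containing $\partial_\phi$ tend to zero. Every term of an iterated bracket is a product of derivatives of positive order, at least one of which contains $\partial_\phi$. Hence $g_r^w\to0$. If $\partial_{\theta_2}g_r^w$ vanished on a set of positive measure, analyticity would therefore force $g_r^w\equiv0$.

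Next, let $\ord w\ge r$, $g=g_r^w$ and $w'=u_0wu_0^{-1}w^{-1}$. Since $w'$ is balanced, $\Phi_t^{w'}=I+O(t^2)$. Applying \eqref{eq:cocycle} to $w'w=u_0wu_0^{-1}$, and then \eqref{eq:displace}, we find
\[
\gamma_t^{w'}=e^{tL_0}(\omega_0-\Phi_t^w\omega_0)+(e^{tL_0}-\Phi_t^{w'})\gamma_t^w=(r+1)t^rL_0g+O(t^{r+1}).
\]
Starting from $u_l$ with $l\ne0$, we obtain for each $r$ a word of order at least $r$ with $g_r=L_0^{r-1}\omega_l$. Suppose that this function vanishes identically. The flow of $L_0$ preserves $\theta_1$ and $\omega_0$, so each orbit in the open set $\{\omega_0<1,\ \theta_1\ne0\}$ stays in a compact subset of $\XX$. Along such an orbit $\omega_l$ is a bounded polynomial in $t$, hence constant. This contradicts \eqref{eq:bracket}.
\end{proof}

\subsection{Weyl matrices}

From now on, $O(\cdot)$ and $o(\cdot)$ for operators refer to the operator norm, and $\tr$ is the trace divided by $N^2$. We regard $\XX$ as a subset of the torus $\TT=(\RR/\pi\ZZ)\times(\RR/2\pi\ZZ)^2$.

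For $n\in\ZZ^2$, let $Z^n$ be the cyclic shift given by $Z^n\mathbf e_\theta=e^{\ii n\cdot\theta}\mathbf e_\theta$. For $p\in\ZZ$ put $\mathcal W_{p,n}=e^{\ii hpn_2}\operatorname{diag}(e^{2\ii p\phi})Z^n$. To a function $a=\sum\hat a(p,n)e^{\ii(2p\phi+n\cdot\theta)}$ in $C^\infty(\TT)$ we associate the matrix
\[
M(a)=\sum_{p,n}\hat a(p,n)\,\mathcal W_{p,n}.
\]
It preserves every band. It is the diagonal sampling matrix if $a=a(\phi)$, and the circulant with eigenvalues $a(\theta)$ if $a=a(\theta)$. The following properties hold uniformly on bounded subsets of $C^\infty(\TT)$.
\begin{enumerate}[leftmargin=35pt]
\item[\textbf{W\,1.}] $M(a)^*=M(\bar a)$, $\ M(a)=O(1)$, and $\tr M(a)=\int a\,dx+O(h)$.
\item[\textbf{W\,2.}] $M(a)M(b)=M(ab)+O(h)$ and $\frac\ii h[M(a),M(b)]=M(\{a,b\})+O(h)$.
\item[\textbf{W\,3.}] For real $q$ and $|t|\le1$, $\ e^{\ii tM(q)/h}M(b)e^{-\ii tM(q)/h}=M(e^{t\{q,\cdot\}}b)+O(h)$.
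\end{enumerate}
Indeed, the matrices $\mathcal W_{p,n}$ are unitary, have trace zero unless $N$ divides $p,n_1,n_2$, and satisfy
\[
\mathcal W_{p,n}\mathcal W_{p',n'}=e^{\ii h(p'n_2-pn_2')}\mathcal W_{p+p',n+n'} .
\]
Expanding the exponential and using the rapid decay of the Fourier coefficients gives W\,1 and W\,2. By W\,2, the derivative in $r$ of $e^{\ii rM(q)/h}M(e^{(t-r)\{q,\cdot\}}b)e^{-\ii rM(q)/h}$ is $O(h)$, which gives W\,3.

\subsection{Traces of words}

Given a compact set $\KK\subset\XX$, choose positive functions $q_k\in C^\infty(\TT)$ with $q_k=\omega_k$ near $\KK$, and put $\Omega_k=M(q_k)$. Let $W_w(t)$ be the unitary matrix obtained from the word $w$ by substituting $e^{\ii t\Omega_k/h}$ for $u_k$. For a type $(s,\tau)$ and $x\in\XX$ define
\begin{equation}\label{eq:T}
\Tx(w)=\begin{cases}e^{\ii\tau g_s^w(x)},&\ord w\ge s,\\0,&\ord w<s,\end{cases}
\end{equation}
where the exponential is read as $1$ when $s=\infty$.

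\begin{lemma}\label{lem:trace}
Along a sequence of type $(s,\tau)$, for every word $w$ and every smooth $b$ supported in $\KK$,
\[
\tr\big(M(b)W_w(R)\big)\longrightarrow\int b(x)\,\Tx(w)\,dx .
\]
\end{lemma}
\begin{proof}
We drop the index $w$. Build $\Phi_t$ and $\gamma_t$ on all of $\TT$ from the $q_k$. Near $\KK$ and for small $t$, they agree with those built from the $\omega_k$. By W\,3 and the product rule,
\begin{equation}\label{eq:W}
W(t)M(v)W(t)^*=M(\Phi_tv)+O(h),\qquad W'(t)=\frac\ii h\big(M(\gamma_t)+O(h)\big)W(t),
\end{equation}
for every $v\in C^\infty(\TT)$.

\emph{Case $\ord w\ge s$.} Suppose first that $s<\infty$. For $0\le t\le R$, the functions $b_t=b\,e^{\ii(R^s-t^s)g_s/h}$ are bounded in $C^\infty(\TT)$. By \eqref{eq:W} and W\,2,
\[
\frac d{dt}\big(M(b_t)W(t)\big)=\Big(\frac\ii hM\big(b_t(\gamma_t-st^{s-1}g_s)\big)+O(1)\Big)W(t)=O\Big(\frac{R^s}h+1\Big)=O(1).
\]
Hence $M(b)W(R)=M(be^{\ii R^sg_s/h})+O(R)$, and W\,1 gives the claim. If $s=\infty$, then $b\gamma_t=0$ for small $t$ by analyticity, and the same computation works with $b_t=b$.

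\emph{Case $\ord w=r<s$.} Now $R^r/h\to\infty$. Write $W=W(R)$ and $g'=\partial_{\theta_2}g_r$, and take $v\in C^\infty(\TT)$ equal to $\phi$ near $\KK$. By \eqref{eq:W} and \eqref{eq:displace},
\[
M(b)\,[W,M(v)]=\big(R^rM(bg')+O(R^{r+1}+h)\big)W .
\]
The trace of the left side equals $\tr([M(v),M(b)]W)=O(h)$. Therefore $\tr(M(bg')W)=O(R+h/R^r)\to0$. Apply this with $bg'/(\delta+g'^2)$ in place of $b$, where $\delta>0$. Since $|\tr(M(e)W)|^2\le\tr(M(e)M(e)^*)\to\|e\|_{L^2}^2$ for smooth $e$, we get
\[
\limsup|\tr(M(b)W)|\le\Big\|\frac{b\,\delta}{\delta+g'^2}\Big\|_{L^2}.
\]
By Lemma \ref{lem:words}, the right side tends to zero with $\delta$.
\end{proof}

By W\,3, $M(b)$ commutes with each $W_w(R)$ up to $O(R)$. Positivity and cyclicity of $\tr$ then show that $w\mapsto\int b^2\,\Tx(w)\,dx$ is positive definite and invariant under conjugation, for every real $b\in C_c^\infty(\XX)$. By continuity in $x$, so is each $\Tx$. The Gelfand--Naimark--Segal construction thus realizes the $u_k$ as unitaries in a von Neumann algebra with a faithful normal tracial state, which we still call $\Tx$.

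\begin{definition}[\textbf{Limit distributions}]
For a type $(s,\tau)$, let $\mu_x$ be the spectral distribution, with respect to $\Tx$, of the bounded self-adjoint operator
\[
\HH_x=\sum_{k\in\ZZ^2}a_k(x)\,(u_k+u_k^*).
\]
We put $\mu^{s,\tau}=\int_\XX\mu_x\,dx$ and $\mu_\JJ^{s,\tau}=\frac{2\pi}{|\JJ|}\int_{\{\theta_1\in\JJ\}}\mu_x\,dx$.
\end{definition}

For $s=2$, formulas \eqref{eq:g12} and \eqref{eq:T} give the relations
\[
u_ku_l=e^{\ii\tau\{\omega_k,\omega_l\}(x)}\,u_lu_k ,
\]
so $\HH_x$ is a Harper operator with infinitely many generators. For $\tau=0$ the $u_k$ are independent uniform phases, and $\mu^{2,0}=\mu_*$.

\subsection{Reduction of the moving average to a sum of unitaries}

\subsubsection{Sampling}

Multiplication by $\sqrt\rho$ identifies $L^2(\mathbb S^2)$ with $L^2((\RR/\pi\ZZ)^2,dy\,d\phi)$. Let $P=h\sqrt{-\Delta_{\mathbb S^2}+1/4}$, which equals $h(n+1/2)$ on harmonics of degree $n$. Under the identification, away from the poles,
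\begin{equation}\label{eq:P2}
P^2=-h^2\partial_\phi^2-\frac{h^2\partial_y^2+h^2}{4\sin^2\phi}.
\end{equation}
Define the sampling map $Sv=(h\,v(z))_z$. By Lemma \ref{lem:mult}, the expansion of $f(d(\cdot,\cdot))$ in spherical harmonics converges uniformly. Evaluating it on the grid gives
\begin{equation}\label{eq:SAS}
H=c_h\,S\mathcal AS^*.
\end{equation}
Here and below, such products are read as $(S\Sigma)(\Sigma^{-2}\mathcal A)(S\Sigma)^*$ with $\Sigma=(1+P^2)^{-9/16}$. For fixed $N$ and $R$ the three factors are bounded, by Sobolev embedding and Lemma \ref{lem:mult}.

The functions $e_\xi=\pi^{-1}\exp\big(\ii\,\xi\cdot(y-\frac h2,\phi-\frac h2)/h\big)$, $\xi\in2h\ZZ^2$, form an orthonormal basis, and $Se_\xi=\mathbf e_\xi$. Define isometries $I_k$ by $I_k\mathbf e_\theta=e_{\theta+2\pi k}$ for $\theta\in(-\pi,\pi]^2$. Their ranges are mutually orthogonal, and $S=\sum_kI_k^*$ on smooth periodic functions.

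Fix $\chi\in C_c^\infty(0,\pi)$ and $\psi\in C_c^\infty((-\pi,\pi)^2\setminus\{0\})$ with values in $[0,1]$. Put $c(x)=\chi(\phi)\psi(\theta)$, and choose the $\Omega_k$ for $\KK=\supp c$. With
\[
\Gamma=M(\chi)M(\psi),\qquad E_k=\chi\,I_k\,M(\psi),
\]
we have $\Gamma^*S=\sum_kE_k^*$.

\begin{lemma}\label{lem:sobolev}
We have $\Gamma^*S\Sigma=O(1)$ and $\sum_{|k|>K}E_k^*\Sigma=O(K^{-1/8})$, uniformly in $N$ and $K\ge1$.
\end{lemma}
\begin{proof}
Consider the inequality
\[
\big\|(1-h^2\partial_y^2-h^2\partial_\phi^2)^{r/2}\chi v\big\|\le C_\chi\big\|(1+P^2)^{r/2}v\big\|.
\]
It is trivial for $r=0$. For $r=2$ it follows from elliptic regularity on $\mathbb S^2$, since $\chi$ vanishes near the poles. By interpolation it holds for $r=9/8$. The frequencies in the range of $I_k$ satisfy $|\xi|\ge\pi|k|$, so
\[
\sum_k(1+|k|)^{9/4}\|E_k^*\Sigma v\|^2\le C\|v\|^2 .
\]
Both claims follow from the Cauchy--Schwarz inequality and $\sum_{|k|>K}|k|^{-9/4}=O(K^{-1/4})$.
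\end{proof}

\subsubsection{A single aliased frequency}

\begin{lemma}\label{lem:inter}
Fix $k,l\in\ZZ^2$ and $\mathsf a\in C_c^\infty(0,\infty)$. Along an admissible sequence,
\[
E_l^*\,\mathsf a(P)e^{\pm\ii mP}E_k=\delta_{kl}\,M\big(c^2\mathsf a(\omega_k)\big)\,e^{\pm\ii m\Omega_k}+o(1).
\]
\end{lemma}
\begin{proof}
Let $b(\phi)$ be smooth and periodic, and let $\tilde\psi(\theta)$ be smooth and supported in $\supp\psi$. Then
\[
b\,I_kM(\tilde\psi)=I_kM(b)M(\tilde\psi)+O(h).
\]
In fact, this is exact for $b=e^{2\ii p\phi}$ as long as $2h|p|$ is less than the distance from $\supp\psi$ to the boundary of $(-\pi,\pi)^2$, and the remaining Fourier coefficients of $b$ have total size $O(h)$. Together with W\,2, this gives $E_k=I_kM(c)+O(h)$. Using also \eqref{eq:P2}, and writing $\xi=\theta+2\pi k$,
\begin{align*}
P^2E_k&=\chi I_kM(\xi_2^2\psi)+\frac\chi{4\sin^2\phi}I_kM(\xi_1^2\psi)+O(h)\\
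&=I_kM(c\,\omega_k^2)+O(h)=E_k\Omega_k^2+O(h).
\end{align*}

For self-adjoint $A$ and $B$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|e^{\ii tA}E_k-E_ke^{\ii tB}\|\le|t|\,\|AE_k-E_kB\|.
\end{equation}
By Fourier inversion, $Q(P^2)E_k=E_kQ(\Omega_k^2)+O(h)$ for each fixed $Q\in C_c^\infty(\RR)$. If $0<\delta<\min q_k$, then $\Omega_k=M(\sqrt{q_k-\delta})^2+\delta I+O(h)$. So for large $N$ the spectrum of $\Omega_k$ lies in a fixed compact subset of $(0,\infty)$, and $\mathsf a(P)E_k=E_k\mathsf a(\Omega_k)+O(h)$.

Now choose a real $Q$ with $Q(\lambda^2)=\lambda$ on that compact set and on $\supp\mathsf a$. Then $Q(P^2)E_k=E_k\Omega_k+O(h)$. Applying \eqref{eq:duhamel} with $t=\pm m$, and recalling that $mh=R$, we obtain
\[
\mathsf a(P)e^{\pm\ii mP}E_k=\mathsf a(P)e^{\pm\ii mQ(P^2)}E_k=E_k\,\mathsf a(\Omega_k)e^{\pm\ii m\Omega_k}+O(R).
\]
Finally, $E_l^*E_k=\delta_{kl}M(c^2)+O(h)$, and $\mathsf a(\Omega_k)=M(\mathsf a(q_k))+o(1)$ by W\,2 and polynomial approximation of $\mathsf a$ in $C^4$.
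\end{proof}

\subsubsection{Normal form}

Put $U_k=-e^{-\ii\pi/4}e^{\ii m\Omega_k}$, so that $U_k+U_k^*=-2\cos(m\Omega_k-\pi/4)$.

\begin{lemma}\label{lem:normal}
Let $0<\eta<1$. One can choose $\chi$ and $\psi$, with $c=1$ outside a set of measure at most $\eta$, and an integer $K\ge1/\eta$, so that along any admissible sequence we eventually have
\[
m^{5/2}H=X+Y_1+Y_2,\qquad X=\sum_{|k|\le K}\big(M(c^2a_k)U_k+U_k^*M(c^2a_k)\big),
\]
where $Y_1,Y_2$ are Hermitian, $\rk Y_1\le3\eta N^2$ and $\|Y_2\|\le\eta$.
\end{lemma}
\begin{proof}
Take $\chi=1$ except near $0$ and $\pi$, and $\psi=1$ except near the origin and the boundary of the square. If these neighbourhoods are thin enough, the condition on $c$ holds and $\rk(I-\Gamma)\le\eta N^2$ for large $N$. Let $0<\ve<\min(\sqrt\eta,\min_\KK\omega_0)$, and let $\zeta$ be a smooth real function that vanishes near $0$ and equals $1$ on $[\ve,\infty)$. Then $\rk(1-\zeta(P))\le(\ve/h+1)^2\le\eta N^2$ for large $N$. By \eqref{eq:SAS},
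\[
m^{5/2}H=c_h\,\Gamma^*S\,\big(m^{5/2}\mathcal A\,\zeta(P)\big)\,S^*\Gamma+Y_1,\qquad\rk Y_1\le3\eta N^2 .
\]

Since $\nu R=m\cdot h\nu$, Lemma \ref{lem:mult} gives
\[
m^{5/2}\mathcal A\,\zeta(P)=G(P)+\Sigma\,o(1)\,\Sigma,\qquad G(\lambda)=-2\beta\,\zeta(\lambda)\lambda^{-5/2}\cos(m\lambda-\pi/4).
\]
Moreover $(1+\lambda^2)^{9/8}G(\lambda)=O((1+\lambda)^{-1/4})$. By Lemma \ref{lem:sobolev},
\[
m^{5/2}H-Y_1=\sum_{|k|,|l|\le K}E_l^*G(P)E_k+O(K^{-1/8})+o(1),
\]
where the constant in $O(K^{-1/8})$ does not depend on $K$, $N$ or $R$.

Multiply $G$ by a compactly supported smooth cutoff, with values in $[0,1]$, that equals $1$ on $[0,K']$. Here $K'\ge K$ is larger than all $q_k$ with $|k|\le K$. By Lemma \ref{lem:sobolev}, the additional error is $O(K^{-1/4})$. For fixed $K$, Lemma \ref{lem:inter} turns the sum into $\sum_{|k|\le K}M(c^2a_k)(U_k+U_k^*)+o(1)$, which is $X+o(1)$ by W\,3. It remains to take $K$ large.
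\end{proof}

\section{Spectral distribution and range of validity of the symbol}\label{sec:main}

\subsection{Limit distribution}

\begin{theorem}\label{th:limit}
Along a sequence of type $(s,\tau)$, the eigenvalue distribution of $m^{5/2}Op$ converges weakly to $\mu^{s,\tau}$, and that of its restriction to a band $V_\JJ$ converges weakly to $\mu_\JJ^{s,\tau}$. These measures are symmetric about zero and have no atoms.
\end{theorem}
\begin{proof}
Fix $\eta$ and take $X$ from Lemma \ref{lem:normal}. Expand $X^n$ and move the factors $M(c^2a_k)$ to the left, at a cost $O(R)$. Each term becomes $M(c^{2n}a_w)W_w(R)$ times a power of $-e^{-\ii\pi/4}$, where $w$ is a word of $n$ letters and $a_w=\prod_ja_{k(j)}$. The constant factor is $1$ for balanced words, and $\Tx(w)=0$ for the others. Lemma \ref{lem:trace} gives
\[
\tr X^n\longrightarrow\int\Tx\Big(\Big(c(x)^2\sum_{|k|\le K}a_k(x)(u_k+u_k^*)\Big)^n\Big)dx .
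\]
Since $X=O(1)$, its eigenvalue distribution converges to the measure with these moments. By \eqref{eq:tail}, that measure is within L\'evy distance $O(\eta+K^{-1/2})$ of $\mu^{s,\tau}$. By interlacing and Weyl's inequality, adding $Y_1+Y_2$ moves the eigenvalue distribution by $O(\eta)$ in the same distance. Letting $\eta\to0$ proves the first claim.

For a band, compress the decomposition to $V_\JJ$, which $X$ preserves. The moments are computed in the same way, after approximating the indicator of $\JJ$ in $L^2$ by smooth functions of $\theta_1$.

Words of odd length are not balanced, so the odd moments of $\mu_x$ vanish and $\mu_x$ is symmetric.

To exclude atoms we vary a phase, a device familiar from almost periodic operators \cite{herman}. Write
\begin{equation}\label{eq:split}
\HH_x=a_0(u_0+u_0^*)+V,\qquad V=\sum_{l\ne0}a_l(u_l+u_l^*),
\end{equation}
and let $\delta=\mu_x(\{\lambda\})$. For $|\upsilon|=1$, the operator $a_0(\upsilon u_0+\bar\upsilon u_0^*)+V$ has the same moments as $\HH_x$, because only balanced words contribute. Hence the projection $p_\upsilon$ on its $\lambda$-eigenspace has trace $\delta$. For $v$ in that eigenspace,
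\[
T\begin{pmatrix}v\\\upsilon v\end{pmatrix}=\upsilon\begin{pmatrix}v\\\upsilon v\end{pmatrix},\qquad
T=\begin{pmatrix}0&1\\-u_0^{-2}&-a_0^{-1}u_0^{-1}(V-\lambda)\end{pmatrix}.
\]
The projection on these pairs is $\tilde p_\upsilon=\frac12\left(\begin{smallmatrix}p_\upsilon&\bar\upsilon p_\upsilon\\\upsilon p_\upsilon&p_\upsilon\end{smallmatrix}\right)$. It has trace $\delta$ in the algebra of $2\times2$ matrices, where the identity has trace $2$.

Take distinct $\upsilon_1,\dots,\upsilon_n$. The operator $\prod_{i<j}(T-\upsilon_i)$ annihilates the range of $\bigvee_{i<j}\tilde p_{\upsilon_i}$ and is a nonzero scalar on the range of $\tilde p_{\upsilon_j}$. So these two ranges meet trivially. Kaplansky's formula $p\vee q-q\sim p-p\wedge q$ \cite[\S6.1]{kr} then shows that $\bigvee_{i\le n}\tilde p_{\upsilon_i}$ has trace $n\delta$. Thus $n\delta\le2$ for all $n$, and $\delta=0$.
\end{proof}

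\begin{corollary}\label{cor:half}
If $R\to0$ and $RN\to\infty$, then $Op$ has $(\frac12+o(1))N^2$ negative eigenvalues. Equivalently, asymptotically half of the eigenvalues of the sifting matrix $I-Op$ exceed $1$.
\end{corollary}
\begin{proof}
Every subsequence has a further subsequence with a type. Its limit measure gives mass $1/2$ to $(-\infty,0)$ and no mass to $\{0\}$.
\end{proof}

\subsection{Counterexample to the symbol formula}

The coefficient $a_0$ is not integrable near $\theta=0$, so we cannot compare the measures $\mu^{s,\tau}$ through their moments. We compare their tails instead.

\begin{lemma}\label{lem:differ}
If $(s,\tau)\ne(2,0)$, then $\mu^{s,\tau}\ne\mu^{2,0}$. More precisely, for every nonnegative $F\in C_c^\infty(1,2)$ with $F\not\equiv0$,
\[
\lim_{\Lambda\to\infty}\Lambda^{14/5}\int F(\lambda/\Lambda)\,d(\mu^{2,0}-\mu^{s,\tau})(\lambda)>0 .
\]
\end{lemma}
\begin{proof}
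We first compute for an arbitrary type, including $(2,0)$. Write $\HH_x=A+V$ as in \eqref{eq:split}, with $A=a_0(u_0+u_0^*)$. By \eqref{eq:tail}, $V=O(1)$ uniformly in $x$. Iterating Duhamel's formula and using cyclicity of the trace,
\begin{equation}\label{eq:dyson}
\Tx(e^{\ii t\HH_x})=\Tx(e^{\ii tA})+\ii t\,\Tx(e^{\ii tA}V)-\frac{t^2}2\int_0^1\Tx\big(e^{\ii(1-r)tA}Ve^{\ii rtA}V\big)dr+O(|t|^3),
\end{equation}
uniformly in $x$ and $t\in\RR$. Since unbalanced words have trace zero, the first term is the same for all types and the second vanishes.

The third term involves the words $u_0^pu_l^\epsilon u_0^{p'}u_{l'}^{\epsilon'}$ with $l,l'\ne0$. Such a word is balanced only if $p'=-p$, $l'=l$ and $\epsilon'=-\epsilon$. In that case $g_2=\epsilon p\{\omega_0,\omega_l\}$ by \eqref{eq:g12}. Define the angle $\delta_l$ to be $\tau\{\omega_0,\omega_l\}(x)$ if $s=2$, and a uniformly distributed random angle if $s>2$. By \eqref{eq:bracket} and \eqref{eq:T}, the trace of the word is $\mathbb E\,e^{\ii\epsilon p\delta_l}$ in both cases. Expanding in Fourier series in $u_0$, we get
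\[
\Tx\big(e^{\ii(1-r)tA}Ve^{\ii rtA}V\big)=\sum_{l\ne0}\sum_{\epsilon=\pm1}a_l^2\;\mathbb E\int_0^{2\pi}e^{2\ii ta_0[(1-r)\cos\alpha+r\cos(\alpha-\epsilon\delta_l)]}\,\frac{d\alpha}{2\pi}.
\]
The expression in square brackets is a sinusoid in $\alpha$ of amplitude $|1-r+re^{\ii\delta_l}|$. Put
\[
\Theta(b)=\int_0^{2\pi}F''(2b\cos\alpha)\,\frac{d\alpha}{2\pi}.
\]
This function is bounded and vanishes on $[0,1/2]$. Fourier inversion in \eqref{eq:dyson} yields
\begin{equation}\label{eq:second}
\Tx\big(F(\HH_x/\Lambda)\big)-\Tx\big(F(A/\Lambda)\big)=\frac1{\Lambda^2}\sum_{l\ne0}a_l^2\;\mathbb E\int_0^1\Theta\Big(\frac{a_0}\Lambda|1-r+re^{\ii\delta_l}|\Big)dr+O(\Lambda^{-3}).
\end{equation}
For large $\Lambda$, the left side and the sum both vanish unless $a_0\ge\Lambda/4$. That set has measure $O(\Lambda^{-4/5})$, so the remainder integrates to $O(\Lambda^{-19/5})$.

On the same set, substitute $\theta=\Lambda^{-2/5}\varrho\,(2\sin\phi\cos\vartheta,\sin\vartheta)$. Then $a_0/\Lambda=\beta\varrho^{-5/2}$, the variable $\varrho$ is bounded, and
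\[
dx=(2\pi^3)^{-1}\Lambda^{-4/5}\sin\phi\;\varrho\,d\varrho\,d\vartheta\,d\phi .
\]
As $\Lambda\to\infty$, we have $a_l\to a_l(\phi,0)$ for $l\ne0$. For $s=2$, formula \eqref{eq:bracket} gives
\[
\delta_l\longrightarrow\delta_l^0=-\frac{\tau\pi^2l_1^2\cos\phi\,\sin\vartheta}{\sin^3\phi\;\omega_l(\phi,0)},
\]
which does not depend on $\varrho$. For $s>2$ we put $\delta_l^0=\delta_l$. For $b\ge0$, the substitution $\lambda=2b\beta\varrho^{-5/2}\cos\alpha$ shows that
\[
\int_0^\infty\Theta(b\beta\varrho^{-5/2})\,\varrho\,d\varrho=C_F\,b^{4/5},
\]
where $C_F$ is a positive multiple of $\int F''(\lambda)\lambda^{-9/5}d\lambda=\frac{126}{25}\int F(\lambda)\lambda^{-19/5}d\lambda>0$.

Now integrate \eqref{eq:second} for the type $(2,0)$, where all $\delta_l$ vanish, and subtract its integral for the type $(s,\tau)$. By dominated convergence, the limit in the statement equals
\[
\frac{C_F}{2\pi^3}\int_0^\pi\!\!\int_0^{2\pi}\sin\phi\,\sum_{l\ne0}a_l(\phi,0)^2\;\mathbb E\int_0^1\Big(1-|1-r+re^{\ii\delta_l^0}|^{4/5}\Big)dr\,d\vartheta\,d\phi .
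\]
The innermost integral is nonnegative, and it vanishes only when $\delta_l^0\in2\pi\ZZ$. This settles the case $s>2$. For $s=2$, $\tau>0$ and $l=(1,0)$, we have $\delta_l^0=-\tau\pi\cos\phi\sin\vartheta/\sin^2\phi$, which lies outside $2\pi\ZZ$ almost everywhere.
\end{proof}

\begin{theorem}\label{th:threshold}
If $R\to0$ and $RN\to\infty$, then
\[
\mathcal D(N,R)\to0\quad\Longleftrightarrow\quad R^2N\to0 .
\]
Moreover, for every $\tau_0>0$ there are $R_0>0$ and $\delta>0$ such that $\mathcal D(N,R)\ge\delta$ whenever $\sqrt{\tau_0/N}\le R\le R_0$.
\end{theorem}
\begin{proof}
Multiplying both $Op$ and $\kappa_m$ by $m^{5/2}$ does not change $\mathcal D$. Weak convergence to a probability measure without atoms implies uniform convergence of the distribution functions. By Lemma \ref{lem:symbol} and Theorem \ref{th:limit}, along a sequence of type $(s,\tau)$,
\[
\mathcal D(N,R)\longrightarrow\sup_\lambda\big|\mu^{s,\tau}((-\infty,\lambda])-\mu^{2,0}((-\infty,\lambda])\big|.
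\]
An admissible sequence with $R^2N\to0$ has type $(2,0)$, so $\mathcal D\to0$ along it.

If the second statement failed, there would be a sequence with $R\to0$, $R^2N\ge\tau_0$ and $\mathcal D\to0$. It is admissible, and it has a subsequence of some type other than $(2,0)$. This contradicts Lemma \ref{lem:differ}. Finally, the second statement contains the remaining implication of the first.
\end{proof}

\subsection{Further transitions}

\begin{theorem}\label{th:cascade}
Let $\JJ$ be an interval whose closure does not contain $0$, and let $2\le s<\infty$. Then $\mu_\JJ^{s,0}\ne\mu_\JJ^{s',\tau'}$ whenever $s'>s$, or $s'=s$ and $\tau'>0$.

In particular, for $R=N^{-\alpha}$ with $0<\alpha<1$, the limit distribution of $m^{5/2}Op$ on $V_\JJ$ is constant on each interval $1/s<\alpha<1/(s-1)$. It differs there from the limit for every $\alpha\le1/s$.
\end{theorem}
\begin{proof}
On $\{\theta_1\in\JJ\}$ the sum $\sum_ka_k$ is bounded. For any type, the $n$-th moment of the limit measure is therefore the absolutely convergent sum
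\[
\frac{2\pi}{|\JJ|}\sum_w\int_{\{\theta_1\in\JJ\}}a_w(x)\,\operatorname{Re}\Tx(w)\,dx
\]
over all words of $n$ letters, with $a_w>0$. We compare the two types term by term, as in the usual diamagnetic inequality. Words of order less than $s$ contribute zero for both. For the other words, $\operatorname{Re}\Tx(w)$ equals $1$ for the type $(s,0)$ and is at most $1$ for $(s',\tau')$.

By Lemma \ref{lem:words}, there is a word $w$ of order exactly $s$. For the type $(s',\tau')$, its value $\operatorname{Re}\Tx(w)$ is $0$ if $s'>s$, and $\cos(\tau'g_s^w(x))$ if $s'=s$. By the same lemma, this is less than $1$ almost everywhere. Taking $n$ equal to the length of $w$, we see that the $n$-th moments differ. The last statement follows from Theorem \ref{th:limit}.
\end{proof}

\section{Conclusions}\label{sec:end}

The symbol found in \cite{bcc} for filters covering a fixed number $m$ of grid steps remains accurate, at the true scale of the eigenvalues, for $m\to\infty$ with $m=o(\sqrt N)$. Among radii tending to zero, this range cannot be enlarged. Beyond it, the independent phases in the symbol must be replaced by unitaries that do not commute. Throughout the range $1/N\ll R\ll1$, the sifting iteration with $I-Op$ amplifies asymptotically half of the modes.

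Some questions are left open. The radius $R_0$ in Theorem \ref{th:threshold} comes from a compactness argument and is not explicit, and we have not identified a limit distribution for fixed $R$. We have shown that the transition at $N^{-1/2}$ is visible in the whole spectrum, but we have established those at $N^{-1/3},N^{-1/4},\dots$ only on bands of longitudinal frequencies. Finally, like the spectral theorems of \cite{bcc}, our results concern the sampled matrix $Op$, and we have not treated its cell-averaged counterpart.

\end{document}
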